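# When Exact Cuboids Break the Dimension Barrier of Differential Privacy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Privately releasing the cuboids of a table with $d$ binary dimensions requires a number of rows polynomial in $d$. We determine when this barrier disappears if some cuboids are published exactly and the private algorithm may use them as public input.

Suppose all cuboids with at most $j$ dimensions are exact, and let $t=\lfloor j/2\rfloor\ge1$. At fixed accuracy, a table with $n$ rows then behaves as if it had only $\min\{d,n^{1/t}\}$ dimensions. Consequently $O(\log^2 d)$ rows suffice to release all cuboids of any fixed order at fixed accuracy and privacy. This holds from $j=2$ under $\rho$-concentrated privacy and from $j=4$ under pure privacy. For small privacy parameters and small fixed relative error, we find the required number of rows for every fixed $j$ within a factor $O(\log^2 d)$, and both cutoffs are sharp.

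The help can be total. Given the exact 2-dim cuboids, an algorithm with $\rho=16\ln(2n)$ outputs the entire table with probability at least $1-1/n$, whatever $d$ is. We do not bound running time.

## 1. INTRODUCTION

*Differential privacy* [10] is now the standard requirement for publishing counts, and its cost in high dimensions is well understood. Consider releasing just the 1-dim cuboids of a table with $n$ rows and $d$ binary dimensions, with error a small fraction of $n$. This needs $n=\Omega(d/\epsilon)$ under $\epsilon$-differential privacy [17] and $n=\Omega(\sqrt{d/\rho})$ under $\rho$-concentrated privacy [7]. About $\sqrt d$ rows are needed even under approximate privacy [8].

In practice, some cuboids must be published exactly. The manuscript [3] asks how much noise a given amount and type of such background knowledge calls for. It computes the sensitivity for one or two exact cuboids, and it suggests that exact cuboids can also be used to lower the noise. We determine how far this help can go.

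**Type of knowledge.** Table 1 gives our main result. Exact 2-dim cuboids reduce the dependence on $d$ exponentially under concentrated privacy. Under pure privacy, 3-dim cuboids are not enough and 4-dim cuboids are. An odd order is worth essentially no more than the even order below it.

| Exact up to order $j$ | $\epsilon$-differential privacy | $\rho$-concentrated privacy |
|---|---|---|
| $j=0,1$ | $d/\epsilon$ | $\sqrt{d/\rho}$ |
| $j=2,3$ | $d/\epsilon$ | $\min\{\sqrt{d/\rho},\ 1/\rho\}$ |
| $j=2t,\,2t+1$ with $t\ge2$ | $\min\{d/\epsilon,\ \epsilon^{-t/(t-1)}\}$ | $\min\{\sqrt{d/\rho},\ \rho^{-t/(2t-1)}\}$ |

*Table 1: Rows needed to release all cuboids up to a fixed order $k>j$ with small fixed relative error, for large $d$ and small $\epsilon,\rho$. Each entry is tight within a factor $O(\log^2 d)$ (Corollary 4.5).*

**Amount of knowledge.** Suppose the 1-dim cuboids and only $pd^2$ of the 2-dim cuboids are exact, where $p\le1/32$. In the same regime, the best choice of these cuboids requires $\min\{\sqrt{d/\rho},1/(p\rho)\}$ rows, within a factor $O(\log^4 d)$ (Corollary 5.3).

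**No noise at all.** With all 2-dim cuboids exact, $\rho=O(\log n)$ permits publishing any table verbatim with high probability (Theorem 6.2). For uniformly random tables of suitable dimension, with all 4-dim cuboids exact, this is possible with probability $0.9$ while $\rho\to0$. The cuboids alone then reveal almost nothing about any one row (Theorem 6.3).

Privacy loss in this paper is measured per changed row. Our upper bounds are not claimed for the more demanding induced-neighbor definition of [19, 3]. We also do not determine the optimal dependence on the accuracy.

**Organization.** Section 2 fixes the model. Section 3 introduces a quantity that governs the noise for arbitrary background knowledge. We estimate it for all cuboids up to a given order in Section 4, and for a limited number of 2-dim cuboids in Section 5. Section 6 treats consistency and the complete removal of noise. Sections 7 and 8 give related work and conclusions.

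## 2. BACKGROUND AND NOTATIONS

We first recall data cubes and two standard notions of privacy. We then explain how exact cuboids enter.

### 2.1 Data Cubes

A *table* $T$ is a multiset of $n\ge2$ rows from a finite universe $A_1\times\cdots\times A_d$. The distance $\operatorname{dist}(T,T')$ is the least number of rows that must be replaced to turn $T$ into $T'$.

An *$m$-dim cell* fixes the values of $m$ dimensions, and its *count* is the number of rows with those values. An *$m$-dim cuboid* lists the counts of all cells on one set of $m$ dimensions. We write $\mathcal Q_j(T)$ for all cuboids of $T$ with at most $j$ dimensions.

A *counting query* $f$ counts the rows that lie in a given subset of the universe. An algorithm answers a set of queries *with error $E$* if, on each table under consideration, all its answers are within $E$ of the truth with probability at least $2/3$. The letters $c,C$ denote positive constants, and subscripts show what they depend on.

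### 2.2 Differential Privacy

For $\gamma>1$, the Rényi divergence is
$$D_\gamma(P\|P')=\frac1{\gamma-1}\ln \mathrm E_P\big[(P/P')^{\gamma-1}\big].$$
It is nondecreasing in $\gamma$ and is at least the Kullback–Leibler divergence. Its limit as $\gamma\to\infty$ is $D_\infty$.

**Definition 2.1.** *(Privacy [10, 7]) An algorithm $\mathcal K$ is $\epsilon$-DP if $D_\infty(\mathcal K(T)\|\mathcal K(T'))\le\epsilon$ whenever $\operatorname{dist}(T,T')=1$. It is $\rho$-zCDP (concentrated) if $D_\gamma(\mathcal K(T)\|\mathcal K(T'))\le\gamma\rho$ for all such pairs and all $\gamma>1$.*

At distance $s$, these bounds become $\epsilon s$ and $\gamma\rho s^2$ by group privacy [7]. We use the following known result.

**Theorem 2.1.** *(Query release) On a universe of size $N$, any $K$ counting queries can be answered with error $\alpha n$:*

1. *by an $\epsilon$-DP algorithm, if $\epsilon n\ge C\alpha^{-2}\ln(2N)\ln(2K)$ [11, Theorem 1.1];*
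2. *by a $\rho$-zCDP algorithm, if $\sqrt\rho\,n\ge C\alpha^{-2}\sqrt{\ln(2N)}\ln(2K)$ ([16]; see [13, Theorem 12] with $\ell=1$).*

The older form of part 1 with $\alpha^{-3}$ [6] suffices for all our statements at fixed accuracy.

### 2.3 Privacy with Exact Cuboids

*Background knowledge* is a function $\mathcal Q$ of the table whose value $b$ is published exactly. The *feasible set* of $b$ is $\mathcal F_b=\{T:\mathcal Q(T)=b\}$. The publisher fixes an algorithm $\mathcal K_b$ for each possible $b$, and releases $b=\mathcal Q(T)$ together with $\mathcal K_b(T)$.

**Definition 2.2.** *The release is* strongly *$\epsilon$-DP ($\rho$-zCDP) if every $\mathcal K_b$ satisfies Definition 2.1 on all tables, feasible or not. It is* weakly *$\epsilon$-DP ($\rho$-zCDP) if $\mathcal K_b$ satisfies the bound $\epsilon s$ (respectively $\gamma\rho s^2$) for all pairs in $\mathcal F_b$ at distance $s$, for every $b$ and $s$.*

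The strong form treats $b$ as public input to an ordinary private algorithm, and it implies the weak form. The weak form is essentially the one used in [15, 4] for mandated disclosures such as those of the U.S. Census. All our algorithms are strongly private, and all our lower bounds hold against weakly private ones. Neither form limits what $b$ itself discloses.

**Lemma 2.2.** *(Packing; see [17, 7]) Suppose $M$ tables in one feasible set have pairwise distances at most $s$. Suppose each can be identified from the output of a weakly private release with probability at least $2/3$. Then $\epsilon s$, respectively $\rho s^2$, is at least $\frac23\ln M-\ln2$.*

**Proof.** Choose one of the tables uniformly. Its mutual information with the output is at most the largest pairwise Kullback–Leibler divergence, hence at most $\epsilon s$ or $\rho s^2$. By Fano's inequality it is at least $\frac23\ln M-\ln 2$. $\square$

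## 3. EFFECTIVE DIMENSION

Background knowledge can correlate rows in complicated ways. We show that, for worst-case queries at fixed accuracy, what matters is how many different rows remain possible.

**Definition 3.1.** *(Effective dimension) Let $\mathcal F$ be a feasible set and $0\le\alpha<1$. Let $N_\alpha$ be the least size of a set $U$ such that every $T\in\mathcal F$ has at most $\alpha n$ rows outside $U$. Put $\dim_\alpha\mathcal F=\ln(2N_\alpha)$.*

For binary dimensions, $\dim_\alpha\mathcal F\le\dim_0\mathcal F\le 2d$.

**Theorem 3.1.** *Let $\mathcal F$ be a feasible set of any background knowledge. Let $0<\alpha<1/2$ and $D=\dim_\alpha\mathcal F$.*

*(i) Any $K$ counting queries can be answered on $\mathcal F$ with error $2\alpha n$, strongly privately, if*
$$\epsilon n\ge C\alpha^{-2}D\ln(2K),\quad\text{respectively}\quad \sqrt\rho\,n\ge C\alpha^{-2}\sqrt D\,\ln(2K).$$

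*(ii) There are $O(D)$ counting queries such that answering them on $\mathcal F$ with error $\alpha n/4$, weakly privately, requires $\epsilon n$, respectively $\rho n^2$, to be at least $\frac23(D-\ln(2n))-\ln 2$.*

**Proof.** (i) Fix a set $U$ attaining $N_\alpha$, chosen from $\mathcal F$ alone. Replace each input row outside $U$ by a fixed element of $U$, and apply Theorem 2.1 on the universe $U$. The replacement does not increase the distance between any two inputs. On a feasible input it changes each answer by at most $\alpha n$.

(ii) Let $M=\lceil N_\alpha/n\rceil$. We choose $T_1,\dots,T_M\in\mathcal F$ in turn. The tables before $T_l$ use at most $(l-1)n<N_\alpha$ different rows. So we can choose $T_l$ with more than $\alpha n$ rows, counted with multiplicity, that occur in no earlier table. Let $P_l$ be the set of these new rows. The sets $P_l$ are disjoint.

Let $f$ count the rows in a random union of the sets $P_l$, each included independently with probability $1/2$. Fix $k<l$ and condition on all choices except the one for $P_l$. The two possible values of $f(T_l)-f(T_k)$ differ by more than $\alpha n$. Hence $|f(T_l)-f(T_k)|>\alpha n/2$ with probability at least $1/2$.

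By a union bound, some $1+\lceil2\log_2M\rceil$ such queries separate every pair by more than $\alpha n/2$. Answers with error $\alpha n/4$ then identify the table. Apply Lemma 2.2 with $s=n$ and $\ln M\ge D-\ln(2n)$. $\square$

## 4. CALIBRATING NOISE IN TABLES

We now take $\mathcal Q=\mathcal Q_j$ and write $t=\lfloor j/2\rfloor$. Section 4.1 bounds the effective dimension independently of $d$. Section 4.2 builds matching hard instances, and Section 4.3 combines the two.

### 4.1 Estimating the Effective Dimension

For a row $x$, let $v_t(x)$ be the 0/1 vector that records which cells with at most $t$ dimensions contain $x$.

**Lemma 4.1.** *(Common span) The real span of $\{v_t(x):x\in T\}$ is determined by $\mathcal Q_{2t}(T)$.*

**Proof.** Consider $G=\sum_{x\in T}v_t(x)v_t(x)^\top$. Each entry counts the rows in the intersection of two cells with at most $t$ dimensions. This intersection is empty or is a cell with at most $2t$ dimensions, so $\mathcal Q_{2t}(T)$ determines $G$. Since $w^\top Gw=\sum_{x\in T}\langle w,v_t(x)\rangle^2$, the span is the orthogonal complement of the kernel of $G$. $\square$

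**Lemma 4.2.** *Let $t\ge1$ and $s\ge1$. Let $U$ be the set of all rows that occur in $s$-row tables with one given value of $\mathcal Q_{2t}$. For any number of dimensions and any cardinalities,*
$$|U|\le2^s\qquad\text{and}\qquad |U|\le3\cdot2^{\,t s^{1/t}}.$$

**Proof.** By Lemma 4.1, the distinct 0/1 vectors $v_t(x)$, $x\in U$, lie in a space of dimension at most $s$. Projection onto some set of at most $s$ coordinates is injective on that space. This gives the first bound.

For the second, introduce a 0/1 variable for each 1-dim cell, so that rows become distinct 0/1 points. Order the multilinear monomials by degree and then lexicographically. Keep a monomial if, as a function on $U$, it is not a linear combination of earlier ones. The kept monomials have three properties.

- There are exactly $|U|$ of them, because they form a basis of the functions on $U$.
- At most $s$ of them have degree at most $t$. Indeed, these are linearly independent coordinates of $v_t$ on $U$.
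- Every divisor of a kept monomial is kept. To see this, suppose $\mu$ is a combination of earlier monomials, and multiply by a variable $y$ not in $\mu$. After reducing with $y^2=y$, this expresses $y\mu$ through monomials earlier than $y\mu$.

We therefore have a family of $|U|$ sets, closed under subsets, with at most $s$ members of size at most $t$.

We use Lovász's form of the Kruskal–Katona theorem [20]: any $\binom yk$ sets of size $k$, with real $y\ge k\ge t$, together contain at least $\binom yt$ sets of size $t$. Suppose our family has $\binom yk\ge1$ members of size $k\ge t$. Then $(y/t)^t\le\binom yt\le s$, so $y\le z:=ts^{1/t}$. Summing over $k$ gives $|U|\le s+2^{\lceil z\rceil}$. Finally $z\ge e\ln s\ge\log_2s$, so $|U|\le3\cdot2^z$. $\square$

For $t\geq 1$, every feasible set of $\mathcal Q_j$ thus satisfies
$$\dim_0\mathcal F\le 3t\,n^{1/t}.\tag{1}$$

### 4.2 Hiding Bits from Exact Cuboids

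**Example 4.1.** *The tables $\{000,011,101,110\}$ and $\{001,010,100,111\}$ have the same 2-dim cuboids. They hide one bit, the parity, which every row carries and a 3-dim cell reveals.*

We next hide $h$ bits in $O_j(h^t)$ rows in the same manner. The construction uses cosets of the BCH sample space of Alon, Babai and Itai [2].

**Lemma 4.3.** *Let $j\ge0$ and $h\ge1$. There are tables $G_z$, $z\in\{0,1\}^h$, on $h$ blocks of $j+1$ binary dimensions, with the following properties.*

*(a) All have the same number $g\le C_jh^t$ of rows, and $g\le2$ if $t=0$.*

*(b) In every cuboid with at most $j$ dimensions, all cells have equal counts.*

*(c) In every row of $G_z$, block $l$ has parity $z_l$.*

**Proof.** Let $q$ be the least power of two with $q>(j+1)^2h$ and $\binom q{t+1}>q^t$. Then $q=O_j(h)$. For $B\subseteq\mathbb F_q$ write $p_i(B)=\sum_{a\in B}a^i$, with $0^0=1$. We have $p_{2i}=p_i^2$, and Vandermonde's determinant gives two facts.

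- A nonempty $B$ with $p_0=\dots=p_{2t}=0$ has at least $2t+2$ elements.
- A nonempty $B\subseteq\mathbb F_q\setminus\{0\}$ with $p_1=\dots=p_{2t}=0$ has at least $2t+1$ elements.

By pigeonhole, two distinct $(t+1)$-sets have the same $p_1,p_3,\dots,p_{2t-1}$. Their symmetric difference $B$ has $p_0=\dots=p_{2t}=0$, and hence exactly $2t+2$ elements. Additive translation preserves these equations by the binomial theorem, so we may assume $0\in B$. Now define a group $\Gamma$, a subset $B_0$ and a map $\phi$.

- If $j=2t$, let $\Gamma=\mathbb F_q^\times$, $B_0=B\setminus\{0\}$, and $\phi(a)=(a,a^3,\dots,a^{2t-1})\in\mathbb F_q^t$.
- If $j=2t+1$, let $\Gamma=(\mathbb F_q,+)$, $B_0=B$, and $\phi(a)=(1,a,a^3,\dots,a^{2t-1})\in\mathbb F_2\times\mathbb F_q^t$.

In both cases $|B_0|=j+1$, and $\phi$ sums to zero over every $\Gamma$-translate of $B_0$. By the two facts, the images under $\phi$ of any $j$ distinct elements of $\Gamma$ are linearly independent over $\mathbb F_2$.

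A given translate of $B_0$ meets the translates by at most $(j+1)^2$ group elements. So we can greedily choose $h$ disjoint translates. These are the blocks, and their elements are the dimensions. Mark one dimension in each block.

The table $G_z$ has one row for each $\mathbb F_2$-linear functional $w$ on the target space of $\phi$. Its entry in dimension $a$ is $w(\phi(a))$, plus $z_l$ if $a$ is the marked dimension of block $l$. There are at most $2q^t$ rows, which gives (a). Linear independence gives (b), and the zero sums give (c). $\square$

### 4.3 Releasing the Remaining Cuboids

**Theorem 4.4.** *(Main theorem) Consider $d>j$ binary dimensions with $\mathcal Q_j$ exact. Let $\Delta=\min\{d,n^{1/t}\}$, with $\Delta=d$ if $t=0$.*

*(i) Any $K$ counting queries can be answered on every table with error $\alpha n$, strongly privately, if*
$$\epsilon n\ge C_j\alpha^{-2}\Delta\ln(2K),\quad\text{respectively}\quad\sqrt\rho\,n\ge C_j\alpha^{-2}\sqrt\Delta\,\ln(2K).$$
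*For $t\ge1$, the same holds for arbitrary cardinalities with $\Delta=n^{1/t}$.*

*(ii) Releasing the $(j+1)$-dim cuboids of every table with error $2^{-j-3}n$, weakly privately, requires*
$$\epsilon n\ge c_j\Delta-1,\quad\text{respectively}\quad\rho n^2\ge c_j\Delta-1.$$

**Proof.** Part (i) follows from (1) and Theorem 3.1(i), applied with $\alpha/2$.

For (ii), let $h=\lfloor c'\Delta\rfloor$. Choose the constant $c'$, depending on $j$, so that the tables of Lemma 4.3 have at most $d$ dimensions and $g\le n$ rows. Put $c_j=c'/5$. If $h=0$, the claim is trivial.

Otherwise, let $T_z$ consist of $\lfloor n/g\rfloor$ copies of $G_z$, with all unused rows and dimensions set to zero. By (b), all $T_z$ lie in one feasible set. By (b) and (c), the all-zero cell of block $l$ has count $2^{-j}g$ in $G_z$ if $z_l=0$, and count $0$ if $z_l=1$. The two possible counts in $T_z$ therefore differ by at least $2^{-j-1}n$, so the release identifies $z$. Apply Lemma 2.2 with $M=2^h$ and $s=n$, using $h\ge c'\Delta/2$. $\square$

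Fix $k$ and $\alpha$. Let $n^*$ be the least number such that, for all $n\ge n^*$, the cuboids with at most $k$ dimensions can be released on every table with error $\alpha n$.

**Corollary 4.5.** *Fix $j\ge0$, $k>j$ and $0<\alpha\le2^{-j-3}$. Let the number $d$ of binary dimensions be sufficiently large, and let $\epsilon$ or $\rho$ be sufficiently small, in terms of these constants. If $R$ is the corresponding entry of Table 1, then $n^*=\Omega(R)$ and $n^*=O(R\ln^2d)$. This holds for both strong and weak privacy.*

**Proof.** There are at most $(2d+1)^k$ cells. So the conditions of Theorem 4.4(i) read $\epsilon n\ge L\Delta$ and $\rho n^2\ge L^2\Delta$, with $L=O(\ln d)$.

The first holds if $n\ge Ld/\epsilon$, or if $t\ge2$ and $n\ge(L/\epsilon)^{t/(t-1)}$. The second holds if $n\ge L\sqrt{d/\rho}$, or if $t\ge1$ and $n\ge(L^2/\rho)^{t/(2t-1)}$. The exponent of $L$ is at most $2$ in every case.

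For the lower bound, take $n=\lfloor c''R\rfloor$ with a small constant $c''$. Then $\epsilon n$, respectively $\rho n^2$, is less than $c_j\Delta/2$. In the pure case with $t=1$, this uses $n\ge d$, which holds for small $\epsilon$. Moreover $\Delta\ge2/c_j$ when $d$ is large and the privacy parameter is small. Theorem 4.4(ii) therefore rules out this $n$. $\square$

**Example 4.2.** *Let $d=n^{10}$ and let $\rho$ be constant. With only the 1-dim cuboids exact, the 2-dim cuboids have worst-case error $\Omega(n)$. With the 2-dim cuboids exact, all cuboids of any fixed order can be released with error $O(n^{3/4}\sqrt{\log n})$.*

## 5. CALIBRATING NOISE WITH FEWER CUBOIDS

We now limit the number of exact cuboids. Let $H$ be a graph on $d\ge8$ binary dimensions. Let $\mathcal Q_H$ consist of all 1-dim cuboids and the 2-dim cuboids on the edges of $H$.

Lemma 4.1 no longer applies directly. We show that for random $H$ it applies to each pair of feasible tables after a few dimensions are deleted. The proof adapts the sparse-basis count of Golovnev, Regev and Weinstein [14].

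**Lemma 5.1.** *Let $H$ contain each edge independently with probability $p>0$. With probability at least $1-4d^{-7}$, for all $n$, every feasible set of $\mathcal Q_H$ satisfies $\dim_0\mathcal F\le Cn\ln^2d/p$.*

**Proof.** We may assume $n\le d$ and $p>1/d$, since otherwise $\dim_0\mathcal F\le2d$ suffices. Put $\theta=p/(32\ln d)$.

A *witness of weight $s$* is an $m\times m$ integer matrix whose rows and columns are labeled by $2m$ distinct dimensions, such that:

- its entries lie in $[-d,d]$ and exactly $s$ are nonzero;
- $1\le m\le2\theta s$;
- some of its rows form a basis of its row space with at most $\theta s$ nonzero entries in total, and likewise for columns.

It *avoids* $H$ if no nonzero entry is labeled by an edge of $H$.

*Step 1: with high probability no witness avoids $H$.* A matrix $B$ is determined by its basis rows $I$ and basis columns $J$, because $B=B_{\cdot J}B_{IJ}^{-1}B_{I\cdot}$. We count the choices needed to describe a witness of weight $s$:

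- at most $d\le d^{2\theta s}$ for $m$;
- at most $(2d)^{2m}\le d^{8\theta s}$ for the labels and the sets $I,J$;
- at most $(2dm^2+1)^{2\theta s}\le d^{6\theta s}$ for the entries of the two bases.

So there are at most $d^{16\theta s}=e^{ps/2}$ witnesses of weight $s$. Each avoids $H$ with probability at most $e^{-ps}$. Also $s\ge1/(2\theta)=16\ln d/p$. Summing over $s$, some witness avoids $H$ with probability at most $(4/p)d^{-8}\le4d^{-7}$. Assume from now on that none does.

*Step 2: two feasible tables have the same Gram matrix outside a few dimensions.* View $T_0,T\in\mathcal F$ as $n\times d$ matrices of zeros and ones, and put $E=T^\top T-T_0^\top T_0$. This matrix has rank at most $2n$ and integer entries in $[-d,d]$. It vanishes on the diagonal and on the edges of $H$. Take a maximal matching in the graph of its nonzero entries. We claim that the matching has fewer than $2n/\theta$ edges.

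Suppose not. Use one endpoint of each matched edge as a row and the other as a column. This gives a square submatrix of $E$ with nonzero diagonal, whose rank is at most $\theta$ times its size. Among its nonempty principal submatrices, let $B$ minimize the ratio of rank $r$ to size $m$. Then $r/m\le\theta$. Let $s$ be the number of nonzero entries of $B$.

Join two indices of $B$ if either of the corresponding off-diagonal entries is nonzero. This graph has at most $s-m$ edges, so by Turán's theorem it has an independent set of size at least $m^2/(2s)$. That set indexes a nonsingular diagonal submatrix. Hence $r\ge m^2/(2s)$, which gives $m\le2\theta s$.

Next sort the rows of $B$ by their numbers of nonzero entries $w_1\le\dots\le w_m$, and choose a row basis greedily in this order. Let $\chi_i$ indicate whether row $i$ is chosen. By the choice of $B$, the first $i$ rows have rank at least $ir/m$. So the partial sums of $\chi_i-r/m$ are nonnegative, and the full sum is zero. Summation by parts gives
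$$\sum_i\chi_iw_i\le\frac rm\sum_iw_i\le\theta s.$$
The same argument applies to columns. Thus $B$ is a witness that avoids $H$, a contradiction.

*Step 3: counting rows.* Fix $T_0$. For each $T\in\mathcal F$, the matched dimensions form a set $W$ of size less than $4n/\theta$. By maximality, $E$ vanishes once the rows and columns in $W$ are deleted. So $T$ and $T_0$, restricted to the other dimensions, have the same Gram matrix and hence the same row space. That space contains at most $2^n$ vectors of zeros and ones.

A row of $T$ is specified by $W$, its values on $W$, and one such vector. Therefore $N_0\le(2d+1)^{4n/\theta}2^n$, which proves the lemma. $\square$

**Lemma 5.2.** *Let $0<p\le1/32$, and let $H$ be any graph with at most $pd^2$ edges. Given $\mathcal Q_H$, releasing all 2-dim cuboids of every table with error $n/16$ under weak $\rho$-zCDP requires $\rho n^2\ge c\min\{d,n/p\}-1$.*

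**Proof.** Let $2^\ell$ be the largest power of two not exceeding $n$. By Turán's theorem, any set of at least $d/2$ vertices contains an independent set of size at least $\min\{1/(16p),d/4\}\ge2$. We may make its size even while keeping at least half of it.

Remove such sets one at a time, stopping after $2^\ell-1\ge n/4$ sets or when fewer than $d/2$ vertices remain. Split each set into pairs. This yields $h=\Omega(\min\{d,n/p\})$ disjoint pairs.

Give the sets distinct nonzero vectors of $\mathbb F_2^\ell$. For $z\in\{0,1\}^h$, build a table with one row for each $w\in\mathbb F_2^\ell$. A dimension in the set with vector $v$ has entry $\langle w,v\rangle$, and we add $z_l$ to the first dimension of pair $l$. Unused dimensions are zero.

Each used dimension is balanced, and two dimensions from different sets are jointly uniform. No edge of $H$ lies inside a set, so $\mathcal Q_H$ does not depend on $z$. Pad the tables with zero rows. The count of the cell $(0,0)$ of pair $l$ changes by $2^{\ell-1}>n/4$ with $z_l$. The release thus identifies $z$, and Lemma 2.2 applies. $\square$

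**Corollary 5.3.** *Fix $k\ge2$ and $0<\alpha\le1/16$. Let $d$ be sufficiently large, $\rho$ sufficiently small, and $0<p\le1/32$. Under strong or weak $\rho$-zCDP, the least $n^*$ over graphs $H$ with at most $pd^2$ edges is*
$$\min\{\sqrt{d/\rho},\ 1/(p\rho)\}$$
*within a factor $O(\ln^4d)$.*

**Proof.** The random graph has at most $pd^2$ edges with probability at least $1/2$. So some graph with at most $pd^2$ edges satisfies the conclusion of Lemma 5.1. For that graph, Theorem 3.1(i) applies once
$$\rho n^2\ge C_{k,\alpha}\ln^2d\cdot\min\{d,\ n\ln^2d/p\}.$$
This gives the upper bound. The lower bound follows from Lemma 5.2, taking $n$ to be a small constant times the stated minimum. $\square$

## 6. CONSISTENCY AND NOISE

In this section we first turn our answers into a table consistent with the exact cuboids. We then show that this table can sometimes be the true one.

### 6.1 Enforcing Consistency in Tables

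Given answers with error $E$, output a table in $\mathcal F_b$ whose answers are closest to them in the maximum norm. The true table is a candidate, so the output has error at most $2E$. This step uses only $b$ and the answers, so it preserves privacy. All our upper bounds therefore hold for synthetic tables that reproduce the exact cuboids, with the error doubled.

### 6.2 Removing the Noise Entirely

Lemma 4.2 also applies to the few rows on which two tables differ.

**Lemma 6.1.** *Let $T$ be any table, feasible or not, and let $s\ge1$. A feasible set of $\mathcal Q_2$ contains at most $n^s2^{s^2}$ tables at distance $s$ from $T$. A feasible set of $\mathcal Q_4$ contains at most $(3n)^s4^{s^{3/2}}$.*

**Proof.** There are at most $n^s$ ways to choose the removed rows. Counts are additive, so this choice determines the exact cuboids of the $s$ added rows. By Lemma 4.2, these rows come from a fixed set of size at most $2^s$, respectively $3\cdot4^{\sqrt s}$. $\square$

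We use an exponential mechanism [21] with a quadratic score and a failure symbol. Given $\mathcal C\subseteq\mathcal F_b$ and $\lambda,\eta>0$, assign the weights
$$w_T(Z)=e^{-\lambda\operatorname{dist}(T,Z)^2}\quad(Z\in\mathcal C),\qquad w_T(\bot)=\eta.\tag{2}$$
The output distribution is $P_T=w_T/W_T$, where $W_T$ is the total weight. The failure symbol keeps $W_T\ge\eta$ on infeasible inputs. Write
$$S_T=\sum_{Z\in\mathcal C}e^{-\lambda\operatorname{dist}(T,Z)^2/2}.$$

**Theorem 6.2.** *(Verbatim release)*

*(i) Let $\mathcal Q_2$ be exact, with any number of dimensions and any cardinalities. There is a strongly $16\ln(2n)$-zCDP release that outputs the input table with probability at least $1-1/n$, for every table.*

*(ii) Fix $j$, and consider $d\ge j+1+\log_2n$ binary dimensions with $\mathcal Q_j$ exact. A weakly $\rho$-zCDP release that outputs every table with probability at least $2/3$ has $\rho\ge c_j\ln n-1$. If $j\le1$, it has $\rho\ge cd-1$.*

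**Proof.** (i) Let $L=\ln(2n)$, and use (2) with $\mathcal C=\mathcal F_b$, $\lambda=4L$ and $\eta=e^{-L}$. By Lemma 6.1, at most $e^{Ls^2}$ feasible tables lie at distance $s$ from any $T$. Hence $S_T\le\sum_{s\ge0}e^{-Ls^2}\le2$ and $\eta\le W_T\le3$.

If $T$ is feasible, it has weight $1$. All other outputs together have weight at most $\eta+\sum_{s\ge1}e^{-3Ls^2}\le1/n$. This proves accuracy.

For privacy, let $\operatorname{dist}(T,T')=1$ and $r=\operatorname{dist}(T,Z)$. Then
$$w_T(Z)^\gamma w_{T'}(Z)^{1-\gamma}\le e^{-\lambda r^2+\lambda(\gamma-1)(2r+1)}\le e^{-\lambda r^2/2}\,e^{\lambda(\gamma-1)(2\gamma-1)},$$
where we used $2(\gamma-1)r\le r^2/2+2(\gamma-1)^2$. Sum over $Z$, add the term $\eta$ for $\bot$, and normalize. This gives
$$e^{(\gamma-1)D_\gamma(P_T\|P_{T'})}\le(3/\eta)^\gamma\,e^{\lambda(\gamma-1)(2\gamma-1)}.$$
Since $n\ge2$, we have $2\ln(3/\eta)\le\lambda$. For $\gamma\ge2$ it follows that
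$$D_\gamma\le2\ln(3/\eta)+\lambda(2\gamma-1)\le2\lambda\gamma.$$
For $1<\gamma<2$, monotonicity gives $D_\gamma\le D_2\le4\lambda\gamma$. So the algorithm is $4\lambda$-zCDP.

(ii) We may assume $n\ge2^j$. Form $M=\lfloor n/2^j\rfloor$ groups of $2^j$ rows, and pad with fixed rows. The rows of a group carry its index in binary. On $j+1$ further dimensions they run through all patterns of even parity. Let $T_l$ be obtained by switching group $l$ to the patterns of odd parity. These $M$ tables have the same $\mathcal Q_j$ and pairwise distance $2^{j+1}$, so Lemma 2.2 gives the first bound.

For $j\le1$, take a row $x$, its complement, and $n-2$ fixed rows. As $x$ varies, we get $2^{d-1}$ tables in one feasible set, with pairwise distances at most $2$. Apply Lemma 2.2 again. $\square$

One might suspect that verbatim release is possible only when the exact cuboids have already disclosed the table. The next theorem shows otherwise.

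**Theorem 6.3.** *(Random tables) Let the rows of $T$ be independent and uniform in $\{0,1\}^d$, where $d\ge C\ln^2n$, and let $\mathcal Q_4$ be exact. There is a strongly $\rho$-zCDP release with $\rho=O(\ln n/\sqrt d)$ that outputs $T$ with probability at least $0.9$. The mutual information between $\mathcal Q_4(T)$ and any one row is at most $(d+1)^4\ln(n+1)/n$.*

For $d=\lceil\ln^4n\rceil$, both $\rho$ and this mutual information tend to zero.

**Proof.** The value $\mathcal Q_4(T)$ is determined by at most $(d+1)^4$ counts, those of the all-one cells. Its entropy is therefore at most $(d+1)^4\ln(n+1)$. The rows are independent, so their mutual informations with $\mathcal Q_4(T)$ sum to at most this entropy. Symmetry gives the last claim.

*Isolation.* Put $s_0=\lfloor d/(2\log_2(2n))\rfloor$. Call a table *good* if every collection of at most $s_0$ of its rows is linearly independent over $\mathbb F_2$, and hence over $\mathbb R$. A random table fails to be good with probability at most $(n+1)^{s_0}2^{-d}\le2^{-d/2}$.

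We claim that a good table is at distance more than $s_0$ from every other table in its feasible set. Otherwise, some rows $y_1,\dots,y_s$ with $1\le s\le s_0$ can be replaced by rows different from all the $y_i$, without changing $\mathcal Q_4$. Let $x$ be one of the new rows. By Lemma 4.1, every polynomial of degree at most two that vanishes on all the $y_i$ also vanishes at $x$.

Degree one gives $x=\sum_i\beta_iy_i$ with $\sum_i\beta_i=1$. Choose linear forms $\ell_i$ with $\ell_i(y_i)=1$ and $\ell_i(y_k)=0$ for $k\ne i$. The products $\ell_i\ell_k$ give $\beta_i\beta_k=0$ for $i\ne k$. So $x$ is one of the $y_i$, a contradiction.

*Accuracy.* Use (2), where $\mathcal C$ is the set of good tables in $\mathcal F_b$, $\eta=1/20$, and
$$\lambda=\frac{8\ln(3n)}{s_0}+\frac{12}{\sqrt{s_0}}=O\!\left(\frac{\ln n}{\sqrt d}\right).$$
For large $C$ we have $\lambda\le1$. For any input $T$, at most one member of $\mathcal C$ lies within distance $s_0/2$. For $s>s_0/2$ we have $\lambda s^2/4\ge s\ln(3n)+2s^{3/2}$. By Lemma 6.1, at most $e^{\lambda s^2/4}$ members lie at such a distance $s$. Hence
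$$S_T\le1+\sum_{s\ge1}(3n)^{-s}\le2.$$
If $T\in\mathcal C$, the other outputs have total weight at most $\eta+\sum_{s\ge1}(3n)^{-3s}<0.06$. Together with the bound $2^{-d/2}$ above, this gives success probability at least $0.9$.

*Privacy.* Let $\operatorname{dist}(T,T')=1$, draw $Z\sim P_T$, and put $Y=\ln(w_T(Z)/w_{T'}(Z))$. Let $r=\operatorname{dist}(T,Z)$, with $r=0$ for $Z=\bot$. Then $|Y|\le\lambda(2r+1)$, so
$$\mathrm E\,e^{Y^2/(16\lambda)}\le e^{\lambda/8}\,\mathrm E\,e^{\lambda r^2/2}\le e^{1/8}\,\frac{\eta+S_T}{\eta}\le47.$$
By the standard equivalence of subgaussian conditions and centering [25, Sections 2.5–2.6], there is an absolute constant $C'$ such that $\mathrm E\,e^{\tau(Y-\mathrm EY)}\le e^{C'\lambda\tau^2}$ for all real $\tau$.

Since $W_{T'}/W_T=\mathrm E\,e^{-Y}$, we obtain
$$D_\gamma(P_T\|P_{T'})=\frac{\ln\mathrm E\,e^{(\gamma-1)Y}}{\gamma-1}+\ln\mathrm E\,e^{-Y}\le C'\lambda(\gamma-1)+C'\lambda=C'\lambda\gamma.$$
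The two occurrences of $\mathrm EY$ cancel in this bound. So the algorithm is $C'\lambda$-zCDP. $\square$

Thus two assurances do not combine into a privacy guarantee: that the exact cuboids reveal little, and that the algorithm is zCDP for each value of them. The algorithm above consults the cuboids before it randomizes. We make no such claim about systems that use exact counts only in post-processing.

## 7. RELATED WORK

**Exact statistics.** Kifer and Machanavajjhala [19] showed that exact counts can weaken differential privacy, and proposed induced neighbors. The manuscript [3] develops this for data cubes and reduces noise by least squares. Gong and Meng [15], Gao, Gong and Yu [12], Bailie, Gong and Meng [4], and Cho and Awan [9] give definitions and mechanisms for releases with invariants. Their mechanisms include conditioning on the invariants and projecting noise onto the undetermined directions. To our knowledge, no earlier work removes the polynomial dependence on $d$ by means of exact cuboids, or identifies the orders at which this happens.

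**Query release.** Theorem 2.1 rests on [6, 16]. Its square-root rate for pure privacy is due to Fitzsimons [11], and Zou [26] gives a mechanism whose running time is polynomial in the universe size. These bounds, and the lower bounds in [17, 8, 7], assume no exact side information. Bassily et al. [5] study a different kind of help, namely public samples.

**Disclosure after side information.** The closest precedent for Section 6.2 is due to Rogers, Roth, Smith and Thakkar [24]. They show that a syndrome of a suitably chosen code, followed by an $(\epsilon,\delta)$-private algorithm, can reveal a dataset. Our results show this effect for ordinary low-order cuboids and for concentrated privacy, with a worst-case threshold independent of $d$.

**Tools.** The Gram matrix in Lemma 4.1 underlies Rao's bound for orthogonal arrays [23]. Related arguments recover error patterns from Reed–Muller syndromes [1]. The counting step in Lemma 4.2 is a form of known Hilbert function bounds [18, 22]. Lemmas 4.3 and 5.1 build on [2] and [14], as noted there.

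## 8. CONCLUSIONS

For worst-case counting queries at fixed accuracy, background knowledge helps a private algorithm essentially by shrinking the set of possible rows. Exact cuboids up to order $2t$ leave only $2^{O(tn^{1/t})}$ rows possible, however many dimensions there are. This yields the thresholds in Table 1. Applied to the rows on which two tables differ, the same bound lets a concentrated-private algorithm disclose the whole table.

Three questions remain open: the optimal dependence on the accuracy, the exact thresholds under $(\epsilon,\delta)$-privacy, and whether our bounds can be attained in polynomial time.
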